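# Purely Dry Friction Stops Every Smooth Convex Oscillator in the Plane, but Can Fail in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider in $\mathbb R^n$ the differential inclusion
$$(S)\qquad \ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni0,\qquad t\ge0.$$
The potential $f$ is convex and bounded from below, with locally Lipschitz gradient. The friction is purely dry: $\Phi$ is convex, positively homogeneous, and positive away from the origin. Adly, Attouch and Cabot proved that a trajectory stops in finite time if its limiting force is interior to $\partial\Phi(0)$, and conjectured that this is the generic situation. For every $n\ge3$, we construct a norm $\Phi$, arbitrarily close to the $\ell^1$ norm, and a convex coercive $\mathcal C^\infty$ potential for which the conjecture fails. The trajectories issued from a nonempty open set of initial data never stop, and converge more slowly than every negative power of $t$. The dimension is optimal: for $n\le2$, every trajectory stops in finite time.

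**Keywords:** Differential inclusion, anisotropic dry friction, convex potential, finite time convergence, counterexample.

## 1. Introduction and notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean structure of $\mathbb R^n$, and $s_\pm=\max(\pm s,0)$. The inclusion $(S)$ describes a unit mass moving in a potential $f$ under a friction law $\Phi$. The set $\Gamma:=\partial\Phi(0)$ consists of the forces that friction can balance at rest.

Suppose that $\Phi:\mathbb R^n\to\mathbb R$ is convex, $\Phi(0)=0$ and $0\in\operatorname{int}\Gamma$. Suppose also that $f$ is bounded from below and $\nabla f$ is Lipschitz on bounded sets. We use the following results of (Adly, Attouch and Cabot, 2006, Theorems 24.1, 24.6, 24.8 and Proposition 24.4).

- Each initial condition determines a unique solution $x\in W^{2,\infty}_{\rm loc}([0,+\infty[)$.
- One has $\dot x\in L^1$ and $\dot x(t)\to0$, and $x(t)$ tends to a point $x_\infty$ with $-\nabla f(x_\infty)\in\Gamma$.
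- If $-\nabla f(x_\infty)\notin\operatorname{bd}\Gamma$, the trajectory *stops*, that is, it is constant from some time on.

These authors conjectured that the last condition holds for generic initial data.

The boundary case was studied by Cabot (Cabot, 2008). In the settings he considers, convergence is either finite or exponential. For $\Phi=a|\cdot|+b|\cdot|^2/2$ he finds a critical viscosity below which all solutions stop, and he points out the role of the geometry of $\Gamma$. Related results concern systems of oscillators (Díaz and Millot, 2003) and wave equations (Baji, Cabot and Díaz, 2007). Finite time stabilization has been extended to Hessian-driven damping (Adly and Attouch, 2021; Adly, 2026). The latter paper still relies on an interior condition, and its boundary counterexample is again a scalar oscillator with viscosity. In infinite dimension, a string with dry friction cannot stop if its initial slope or velocity is unbounded (Haraux, 2026).

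Strong viscosity defeats the conjecture for an elementary reason. The example $\ddot x+\operatorname{Sgn}\dot x+2\dot x+x\ni0$ of the 2006 paper has the open family of solutions $1+(a+bt)e^{-t}$, $a>b>0$. Without viscosity, a mass can still creep forever toward the top of a hill. We exclude both mechanisms by assuming:

$(\mathcal H_\Phi)$ $\Phi:\mathbb R^n\to\mathbb R$ is convex and positively homogeneous of degree one, and $\Phi(v)>0$ for $v\ne0$.

$(\mathcal H_f)$ $f$ is convex, of class $\mathcal C^1$ and bounded from below, and $\nabla f$ is Lipschitz on bounded sets.

One might now expect every trajectory to stop. We prove that this is so when $n\le2$, with no condition on $x_\infty$ (Theorem 5). Our main result is that for $n\ge3$ even the generic statement is false, and that no exponential or polynomial rate can replace it (Theorem 1). To our knowledge, both results are new.

Section 2 describes the counterexample and states its properties. Section 3 contains the positive results. The construction is carried out in Section 4.

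## 2. An oscillator that never stops

### 2.1 Mechanical picture

The following description is informal and is not used in the proofs.

Subtract a linear form from $\Phi$ and add it to $f$. This leaves $(S)$ unchanged, and can make friction vanish on a cone of velocities. In our example the cone is a horizontal sector, slightly wider than a right angle. The mass travels alternately along its two edges and zigzags into a corner formed by two walls.

One wall is elastic. The other is a nearly horizontal ceiling, which presses the mass downward until it slips vertically. It acts like the classical elastic–perfectly plastic element, absorbing almost all the incoming energy and returning a small amount fixed by the slipping threshold. The friction law has infinitely many thresholds, one for each impact. A nearly horizontal floor recentres the mass before each impact.

The flights shrink geometrically, but the speeds decrease much faster, so the motion lasts forever. Each impact essentially resets the energy, which makes the motion stable under changes of the initial data.

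### 2.2 Non-stabilization result

**THEOREM 1 (NON-STABILIZATION).** *Let $n\ge3$ and $\varepsilon>0$. There exist a norm $\Phi$ on $\mathbb R^n$ with*
$$(1-\varepsilon)\|v\|_1\le\Phi(v)\le(1+\varepsilon)\|v\|_1,$$
*a convex coercive function $f\in\mathcal C^\infty(\mathbb R^n)$, a nonempty open set $\Omega\subset\mathbb R^n\times\mathbb R^n$ and $c>0$ such that every solution of $(S)$ with $(x(0),\dot x(0))\in\Omega$ has the following properties:*

(a) *$-\nabla f(x_\infty)\in\operatorname{bd}\Gamma$;*

(b) *$\dot x$ vanishes along a sequence of times tending to $+\infty$;*

(c) *$|x(t)-x_\infty|\ge\exp(-c\sqrt{\log t})$ for all large $t$.*

The proof is given in Section 4.

**REMARK 2.** Under $(\mathcal H_f)$, the componentwise Coulomb law $\|\cdot\|_1$ stops every trajectory (Proposition 4). Theorem 1 shows that an arbitrarily small change of this law can destroy that property. Our set $\Gamma$ has corners and infinitely many facets, and our potential is not strongly convex. Proposition 4 also shows that no example can have $\Gamma$ smooth, $\Gamma$ polyhedral, or $f$ strongly convex.

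## 3. Finite time convergence for convex potentials

### 3.1 First asymptotic results

Assume $(\mathcal H_\Phi)$ and $(\mathcal H_f)$, and let $x$ be a solution that does not stop. Translate so that $x_\infty=0$, and put
$$p=-\nabla f(0),\qquad g=f-f(0)+\langle p,\cdot\rangle,\qquad\Psi=\Phi-\langle p,\cdot\rangle .$$
Both $g$ and $\Psi$ are nonnegative, and $K:=\{\Psi=0\}$ is the normal cone to $\Gamma$ at $p$. With $v=\dot x$, we have $\zeta:=-\dot v-\nabla g(x)\in\partial\Psi(v)$ almost everywhere. By homogeneity,
$$\langle\zeta,v\rangle=\Psi(v),\qquad\langle\zeta,\cdot\rangle\le\Psi. \tag{1}$$
Let $u=v/|v|$ where $v\neq0$, and define
$$\ell(t)=\int_t^\infty|v|,\qquad I(t)=\int_t^\infty|v|^2,\qquad E(t)=\tfrac12|v|^2+g(x)=\int_t^\infty\Psi(v).$$
These three functions are positive. By uniqueness, $v$ vanishes on no interval, so $\ell$ is strictly decreasing. If $L$ is a Lipschitz constant of $\nabla g$ on a ball containing the trajectory, then $|\nabla g(x)|\le L\ell$ and $g(x)\le L\ell^2$. Finally, set
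$$R(t)=E(t)+\langle\zeta(t),x(t)\rangle=\int_t^\infty\big(\Psi(v(t'))-\langle\zeta(t),v(t')\rangle\big)\,dt'. \tag{2}$$
The integrand is nonnegative by (1).

**LEMMA 3.** *For a solution that does not stop, the following assertions hold.*

(i) *$\int_t^\infty|\dot v|^2\le\Psi(v(t))+L\ell(t)|v(t)|+LI(t)$, and $\zeta(t)\to0$ as $t\to\infty$ outside a null set.*

(ii) *For each $\varepsilon>0$, $\langle\zeta(t),v(t')\rangle\le\varepsilon|\zeta(t)||v(t')|$ for almost all $t$ and all large $t'$.*

(iii) *There are a unit vector $a$ and constants $c,M>0$ such that $\langle a,v\rangle\ge c|v|$ and $E\le M\ell^2$ for large $t$.*

(iv) *$\langle v(t),-x(t)\rangle+\int_t^\infty R\le\frac32I(t)$.*

*Proof.* (i) The convex chain rule gives $|\dot v|^2=-\frac d{dt}\Psi(v)-\langle\nabla g(x),\dot v\rangle$. Integrating the last term by parts yields the estimate. Monotonicity of $\partial\Psi$ gives
$$\tfrac d{dt}|v(t+h)-v(t)|\le L|x(t+h)-x(t)|.$$
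Hence $|\dot v(t')|\le|\dot v(t)|+L\ell(t)$ whenever $t<t'$ are points of differentiability of $v$. As $\dot v\in L^2$, we obtain $\dot v\to0$, and so $\zeta\to0$.

(ii) Since $\Psi(u)\le|\zeta|$ almost everywhere, continuity and compactness give $\operatorname{dist}(u,K)\to0$. It remains to note that $\langle\zeta,\cdot\rangle\le0$ on $K$.

(iii) In particular $K\ne\{0\}$. Let $a_0$ be the point of least norm of the compact convex set $K\cap\{\langle p,\cdot\rangle=1\}$. Then $\langle a_0,\cdot\rangle\ge|a_0|^2\Phi$ on $K$, so $a=a_0/|a_0|$ satisfies the first inequality. Since $a\in K$, we have $\frac d{dt}\langle a,v\rangle\ge-L\ell$. Thus, for large $t$,
$$\tfrac d{dt}\langle a,v\rangle^2\ge-2L\ell|v|=L\tfrac d{dt}\ell^2.$$
Integration up to $+\infty$ gives $\langle a,v\rangle^2\le L\ell^2$, and the bound on $E$ follows.

(iv) We use the classical virial identity. By convexity $\langle\nabla g(x),x\rangle\ge g(x)$, so
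$$\tfrac d{dt}\langle v,x\rangle=|v|^2-\langle\zeta,x\rangle-\langle\nabla g(x),x\rangle\le\tfrac32|v|^2-R.$$
Integrate over $[t,+\infty[$. $\square$

The next consequences are in the spirit of (Cabot, 2008). We include them to delimit Theorem 1.

**PROPOSITION 4.** *Under $(\mathcal H_\Phi)$ and $(\mathcal H_f)$, in any dimension, a solution of $(S)$ stops in each of the following cases:*

(a) *$\Gamma$ is a polytope;*

(b) *any two outward unit normals to $\Gamma$ at $-\nabla f(x_\infty)$ have scalar product greater than $3/4$, as happens if $n=1$ or if $\operatorname{bd}\Gamma$ is of class $\mathcal C^1$;*

(c) *$f$ is strongly convex.*

*Proof.* Suppose that the solution does not stop, and consider large $t$. By Lemma 3(iii), $|v|=O(\ell)$ and $I=O(\ell^2)$.

(a) The vector $v$ is normal to $\Gamma$ at $p+\zeta$. For small $\zeta$, this normal cone is contained in $K$. Thus $E=0$ eventually, a contradiction.

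(b) We have $\langle v,-x\rangle\ge\kappa|v|\ell$ for some $\kappa>3/4$. By Lemma 3(iv), $I\ell^{-3/(2\kappa)}$ is nondecreasing in $t$. This contradicts $I=O(\ell^2)$.

(c) Since $|x|\ge c\ell$, the ratio $E/\ell^2$ is bounded away from zero. Parts (i) and (ii) of the lemma give
$$E\le\varepsilon\int_t^\infty(|\dot v|+L\ell)|v|\le C\varepsilon(-\dot E+E),$$
with $C$ independent of $\varepsilon$. So $E$, and hence $\ell$, decays faster than every exponential. This contradicts $-\dot\ell=O(\ell)$. $\square$

### 3.2 Case of the plane

**THEOREM 5 (FINITE TIME CONVERGENCE).** *If $n\le2$ and $(\mathcal H_\Phi)$, $(\mathcal H_f)$ hold, then every solution of $(S)$ stops in finite time.*

*Proof.* By Proposition 4(b), we may take $n=2$. Suppose that $x$ does not stop, and fix a small $\varepsilon>0$. Below, $C$ denotes constants depending only on the number $c$ of Lemma 3(iii).

Since $E/\ell^2$ is bounded, there is an arbitrarily large $t_0$ at which it is at least half its supremum over $[t_0,+\infty[$. Rescale space and time so that $\ell(t_0)=E(t_0)=1$, rescaling $g$ and $\Psi$ accordingly. This preserves (1), (2), Lemma 3(ii),(iv) and the inequality $\langle a,u\rangle\ge c$.

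Use $\ell\in\,]0,1]$ as the variable, and write $r=|v|$. Then
$$E(\ell)=\int_0^\ell\Psi(u)\le2\ell^2,\qquad r\le2\ell,\qquad I(\ell)=\int_0^\ell r\le\ell^2,\qquad\int_{1/2}^1\Psi(u)\ge\frac12. \tag{3}$$
We shall contradict the last inequality.

Up to a null set, let $\mathcal D=\{s\in\,]1/2,1[\,:|\zeta(s)|\ge1\}$. For $s\in\mathcal D$, put
$$\phi_s(\ell)=\frac{\langle\zeta(s),u(\ell)\rangle}{|\zeta(s)|},\qquad b(s)=\int_0^s(\phi_s)_-\le s,\qquad\omega=\min(\varepsilon,\Psi(u)).$$
By (1), (2) and Lemma 3(ii),
$$\phi_s\le\omega,\qquad\phi_s(s)\ge0,\qquad R(s)\ge|\zeta(s)|\,b(s). \tag{4}$$
Also $\int_0^\ell\omega\le2\ell^2$, whence $\int_0^1\omega/\ell\le4$.

We now use the dimension. In the plane, the sine of the angle between $u(\ell)$ and $u(\ell')$ is at most $|\phi_s(\ell)|+|\phi_s(\ell')|$. Moreover $1+\langle u(\ell),u(\ell')\rangle\ge2c^2$. Therefore
$$1-\langle u(\ell),u(\ell')\rangle\le C\big(\phi_s(\ell)^2+\phi_s(\ell')^2\big).$$
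Integrate in $\ell'\in\,]0,\ell[$ and use $\phi_s^2\le\varepsilon\omega+(\phi_s)_-$. For $\ell\le s$, this gives
$$\ell-\langle u,-x\rangle\le C\varepsilon\ell(\omega+\ell)+C\big(\ell(\phi_s)_-+b(s)\big).$$
Together with Lemma 3(iv) and $r\le2\ell$, it yields
$$r\ell\big(1-C\varepsilon(\omega+\ell)\big)+\int_0^\ell\frac Rr\le\frac32I+C\ell\big(\ell(\phi_s)_-+b(s)\big). \tag{5}$$
For small $\varepsilon$, we deduce
$$\frac{dI}{d\ell}\le\Big(\frac3{2\ell}+\frac\omega\ell+1\Big)I+C\big(\ell(\phi_s)_-+b(s)\big).$$
Gronwall's lemma, applied to $I\ell^{-3/2}$, gives
$$I(s)\le C\big(I(\ell_1)\ell_1^{-3/2}+b(s)\ell_1^{-1/2}\big),\qquad0<\ell_1\le s. \tag{6}$$

Let $I_*=I(1/2)>0$. Taking $\ell_1=b(s)$ in (6), or letting $\ell_1\to0$ if $b(s)=0$, we find $I_*^2\le Cb(s)$. Taking $\ell_1=1/2$ and using (5) at $\ell=s$, we find
$$r(s)+\int_0^s\frac Rr\le C\big(I_*+b(s)\big).$$
Split $\mathcal D$ into $\mathcal D_1=\{b\ge I_*\}$ and $\mathcal D_2=\{b<I_*\}$.

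- On $\mathcal D_1$ we have $r/b\le C$, and $\int_{\mathcal D_1}R/r\le C$.
- On $\mathcal D_2$ we have $r/b\le C/I_*$, and $\int_{\mathcal D_2}R/r\le CI_*$.

Hence $\int_{\mathcal D}R/b\le C$. Since $\Psi(u)\le\varepsilon|\zeta|$, (4) implies
$$\int_{1/2}^1\Psi(u)\le\varepsilon+\varepsilon\int_{\mathcal D}\frac Rb\le C\varepsilon .$$
This contradicts (3) for small $\varepsilon$. $\square$

## 4. Proof of the non-stabilization result

It suffices to treat $n=3$. For $n>3$, add $\sum_{i>3}|v_i|$ to $\Phi$ and $\sum_{i>3}x_i^2$ to $f$. The new coordinates decouple and stop by Theorem 5.

**The friction law.** Fix $0<\lambda\le\min(1/4,\varepsilon/2)$ and $0<q\le\min(10^{-3},\lambda^2/4)$. Put $\theta=q^2$ and
$$F_j=q^{5j^2},\quad\delta_j=q^{30j},\quad\gamma_j=q\delta_j,\quad\tau_j=q^{15j}\gamma_j,\quad A_j=\gamma_jF_j,\quad E_{j+1}=F_j\tau_j .$$
Here $F_j$ will be a slipping threshold, $\gamma_j$ the slope of a ceiling, $A_j$ its horizontal force, and $E_j$ an energy level. The symbols $O$, $o$, $\asymp$ refer to $k\to\infty$ with $\lambda,q$ fixed, and are uniform over the trajectories considered. We have
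$$\sum_{i>j}(1+\theta)F_i\le\tfrac\theta2F_j, \tag{7}$$
$$E_k\asymp q^{5k}A_k,\qquad A_{k+1}\asymp q^{10k}A_k,\qquad\delta_kA_k=o(F_{k+2}),\qquad\frac{\delta_k^2E_k}{F_{k+2}}=o(\tau_{k+2}). \tag{8}$$

Write $x=(x_1,x_2,z)$ and $v=(v_1,v_2,w)$. Let
$$m=(1,\lambda,0),\qquad m'=(\lambda,1,0),\qquad\alpha=\langle m,v\rangle,\qquad\beta=\langle m',v\rangle.$$
Let $\chi$ be the even continuous convex function on $[-1,1]$ with $\chi(0)=0$ and slope $\delta_j$ on $]F_j,F_{j-1}[$ for $j\ge1$. Define
$$\Phi(v)=|\beta|+\max_{|\eta|\le1}\big\{(1-\chi(\eta))|\alpha|+\eta w\big\}.$$
This is a norm, and $|\Phi(v)-\|v\|_1|\le2\lambda\|v\|_1$. With $e_3=(0,0,1)$, its set of static forces is
$$\Gamma=\{\pi m+\pi'm'+\eta e_3:\ |\eta|\le1,\ |\pi|\le1-\chi(\eta),\ |\pi'|\le1\}.$$

**The potential.** Choose a convex $W\in\mathcal C^\infty(\mathbb R)$ with
$$W=0\text{ on }]-\infty,0],\qquad W'(1)=\tfrac14,\qquad W'(2)=\tfrac12,\qquad W'=1+\theta\text{ on }[3,+\infty[.$$
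Set $W_j(s)=F_j\tau_jW(s/\tau_j)$ and
$$\xi_j^+=z+\gamma_j(x_1-q^j),\qquad\xi_j^-=-z+\gamma_j(x_1-q^{j-3}),$$
$$U(x_1,z)=\sum_{j\ge1}\big(W_j(\xi_j^+)+W_j(\xi_j^-)\big),\qquad V(x_2)=\sum_{j\ge1}W_j\big(\gamma_j(x_2-q^j)\big).$$
Finally, let
$$g=U+V,\qquad f(x)=g(x)-\langle m+m',x\rangle+W(|x|^2-9).$$
Since $\sum_jF_j\tau_j^{-N}<\infty$ for every $N$, the function $f$ is of class $\mathcal C^\infty$. It is convex and coercive. As $g\ge0=g(0)$, we have $-\nabla f(0)=m+m'\in\operatorname{bd}\Gamma$.

Write $\nabla g=(P,Q,Z)$. Then $P,Q\ge0$ and $P,Q,|Z|\le\theta$.

**Equations of motion.** In the ball $|x|<3$, the inclusion $(S)$ reads
$$\dot v=-\nabla g+\mu m+\nu m'-\eta e_3, \tag{9}$$
where $(\mu,\nu,\eta)$ minimizes $\mu\alpha+\nu\beta-\eta w$ subject to
$$|\eta|\le1,\qquad\chi(\eta)\le\mu\le2-\chi(\eta),\qquad0\le\nu\le2. \tag{10}$$
The minimum is nonpositive, so $\frac12|v|^2+g$ is nonincreasing. With $y=v_1-\lambda v_2$, we have
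$$\begin{aligned}
\dot\alpha&=-P-\lambda Q+(1+\lambda^2)\mu+2\lambda\nu,&\qquad\dot w&=-Z-\eta,\\
\dot\beta&=-\lambda P-Q+2\lambda\mu+(1+\lambda^2)\nu,&\dot y&=-P+\lambda Q+(1-\lambda^2)\mu.
\end{aligned} \tag{11}$$
If $\alpha<0$, then $\mu\ge1$ and $\dot\alpha>0$. If $\beta<0$, then $\nu=2$ and $\dot\beta>0$. Thus $\alpha,\beta\ge0$ for a motion starting at rest.

If $\beta>0$, then $\nu=0$. If $\alpha>0$, then $\mu=\chi(\eta)$ and $\eta$ maximizes $\eta w-\alpha\chi(\eta)$. In that case $\eta w\ge0$ and, for either sign,
$$\pm w>\delta_j\alpha\ \Rightarrow\ \pm\eta\ge F_{j-1},\qquad\pm w<\delta_j\alpha\ \Rightarrow\ \pm\eta\le F_j. \tag{12}$$
Finally, $(1-\lambda^2)v_1=\alpha-\lambda\beta$ and $(1-\lambda^2)v_2=\beta-\lambda\alpha$. So $v_1\le2\alpha$ when $\alpha,\beta\ge0$, and
$$0\le\beta\le\lambda\alpha\ \Rightarrow\ v_1\ge\alpha,\quad v_2\le0,\quad\alpha\le y\le2\alpha. \tag{13}$$

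We need two elementary lemmas.

**LEMMA 6.** *At every point, $\chi(Z)\le P/2$.*

*Proof.* Let $d_j=\max_\pm W_j'(\xi_j^\pm)\le(1+\theta)F_j$ and $\Sigma=\sum_jd_j$. Then $|Z|\le\Sigma<1$ and $P\ge\sum_j\gamma_jd_j$. We may assume that $F_i<\Sigma\le F_{i-1}$ for some $i\ge1$. By (7),
$$\Sigma-F_i\le\sum_{j<i}d_j+2\theta F_i,\qquad F_i\le2\sum_{j\le i}d_j.$$
Consequently,
$$\chi(\Sigma)\le\delta_{i+1}F_i+\delta_i(\Sigma-F_i)\le\delta_i\sum_{j<i}d_j+3q\gamma_iF_i\le7qP.\qquad\square$$

**LEMMA 7.** *Let $\xi\in W^{2,\infty}_{\rm loc}([t_0,t_1[)$ satisfy $\xi(t_0)\le a$ and $|\dot\xi|\le b$. If $\ddot\xi\le-c<0$ almost everywhere on $\{\xi>a,\ \dot\xi>0\}$, then $\xi\le a+b^2/(2c)$.*

*Proof.* The function $\xi+(\dot\xi_+)^2/(2c)$ is nonincreasing on each component of $\{\xi>a\}$. $\square$

**One cycle of the motion.** Put $\varrho=\lambda^2/2$, $c_0=W(1)/2$ and $c_1=2W(4)$. Define the open sets
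$$\mathcal X_k=\{x:\ -1<x_1<-\varrho^k,\quad|z|<q^{k-3}\gamma_k,\quad c_0E_k<g(x)<c_1E_k\}.$$

**PROPOSITION 8.** *For all large $k$, the solution starting at rest from any $X\in\mathcal X_k$ is at rest, after a finite time, at a point $X'\in\mathcal X_{k+1}$ with $X_1'=(\lambda^2+o(1))X_1$. Meanwhile $|x|\le2|X_1|$.*

*Proof.* For large $k$,
$$\begin{aligned}V(x_2)\le c_1E_k&\ \Rightarrow\ x_2<2q^k\text{ and }Q\le2A_k,\\ V(x_2)\ge c_0E_k/2&\ \Rightarrow\ x_2>q^k\text{ and }Q\ge A_k.\end{aligned} \tag{14}$$
Indeed, $V(2q^k)\ge q^kA_k/2>c_1E_k$, while $\gamma_k(x_2-q^k)\le3\tau_k$ implies $V=O(E_{k+1}+A_{k+1})=o(E_k)$.

Since $q^k=o(\varrho^k)$, we have $\xi_j^\pm(X)<0$ for $j\le k+2$. Hence $U(X)$ and $P(X)$ are $O(A_{k+1})=o(E_k)$, and both lines of (14) apply at $X$. By (11), $y$, and therefore $\alpha$, is positive for small $t>0$. Let $]0,T[$ be the maximal interval on which
$$\alpha>0,\quad|x|<3,\quad x_1<2q^k,\quad\xi_j^+<0\ \ (j<k),\quad\xi_j^-<0\ \ (j\le k+1). \tag{15}$$
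On this interval, energy decay, (7) and (14) give
$$|v|=O(\sqrt{E_k}),\qquad P,Q\le2A_k,\qquad|Z|\le(1+2\theta)F_k.$$

*Step 1: estimates on $]0,T[$.* Let $j\in\{k,k+1\}$ and $F_j\le M\le\frac23F_{j-1}$. We claim that, for $t\le T$,
$$|Z|\le M\text{ on }]0,t[\quad\Rightarrow\quad|w|\le\delta_j\alpha\ \text{ and }\ |\eta|\le(1+\theta)M\ \text{ a.e. on }]0,t[. \tag{16}$$
Set $d=|w|-\delta_j\alpha$. Since $\dot\alpha\ge-3A_k$, (8) gives $\dot d\le(1+\theta)M-|\eta|$ almost everywhere on $\{w\ne0\}$. Where $d>0$, (12) gives $|\eta|\ge F_{j-1}$, so $\dot d<0$. As $d(0)=0$, it follows that $d\le0$. If $|\eta|>(1+\theta)M$, then (12) forces $d=0$, while $\dot d<0$. This can happen only on a null set, which proves (16).

For $M=(1+2\theta)F_j$, the conclusion of (16) implies
$$\mu=\chi(\eta)\le(\delta_{j+1}+4\theta\delta_j)F_j\le5qA_j. \tag{17}$$
In particular, $|w|\le\delta_k\alpha$ and $\mu\le5qA_k$ on $]0,T[$. Since $\dot\beta=0$ almost everywhere on $\{\beta=0\}$, (11) gives $\nu=O(A_k)$, and so $\dot v_1=O(A_k)$. Thus, for $k\le j\le k+2$,
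$$\dot\xi_j^\pm=O(\delta_k\sqrt{E_k}),\qquad\ddot\xi_j^\pm=\mp(Z+\eta)+o(F_{k+2}). \tag{18}$$

Next we prove that
$$\xi_k^+\le4\tau_k\ \text{ and }\ \xi_{k+1}^+\le4\tau_{k+1}\ \text{ on }[0,T[,\qquad\xi_{k+2}^\pm\le4\tau_{k+2}\ \text{ as long as }x_1\le0. \tag{19}$$
Let $\xi_j^\pm$ be one of these four functions, and consider a time at which it exceeds $3\tau_j$ and has positive derivative. The terms $W_i(\xi_i^\mp)$ with $i\le j$ vanish there. For $j\le k+1$ this follows from (15), and for $j=k+2$ it follows from $x_1\le0$ and $\pm z>0$. By (7), $\pm Z\ge(1+\theta/2)F_j$. Moreover $\mp w<\gamma_jv_1<\delta_j\alpha$, so $\mp\eta\le F_j$. Hence $\ddot\xi_j^\pm\le-\theta F_j/4$. Lemma 7, (18) and (8) now give (19).

Finally, put $H=\frac12(v_1^2+v_2^2)+V(x_2)$ and $\sigma=\langle m+m',x\rangle$, so that $\dot\sigma=\alpha+\beta\ge0$. From $\dot H=-Pv_1+\mu\alpha$ and (11),
$$|\dot H|\le2(P+\mu)\dot\sigma,\qquad\tfrac d{dt}\beta^2\le\mu\dot\sigma. \tag{20}$$

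*Step 2: the flight.* Let $t_1$ be the first zero of $\xi_k^+$ in $]0,T[$, or $T$ if there is none. On $]0,t_1[$, (16) and (17) apply with $j=k+1$. So $|w|\le\delta_{k+1}\alpha$ and $P+\mu=O(A_{k+1})=o(E_k)$. As $\sigma$ is bounded, (20) gives
$$H=g(X)+o(E_k),\qquad\beta=o(\sqrt{E_k}). \tag{21}$$

As long as $V\ge c_0E_k/2$, we have $Q\ge A_k$, so (11) yields $\beta=0$ and $\dot y\ge\lambda A_k/2$. Whenever $V\le c_0E_k/2$, (21) yields $\alpha\asymp\sqrt{E_k}$ and $v_2<0$, so this inequality on $V$ persists. Thus, throughout the flight,
$$\beta=o(\alpha),\qquad v_1\ge\alpha,\qquad\frac{dx_2}{dx_1}=-\lambda+o(1).$$
Also $\alpha$ is bounded away from zero on $[t,t_1[$ for each $t>0$. Hence $t_1<\infty$ and $\alpha(t_1)>0$.

While $x_1\le0$, (19) gives $|z|\le\gamma_{k+2}(|x_1|+2q^{k-1})$. This implies $\xi_j^\pm<0$ for all $j\le k+1$. For $0\le x_1\le2q^k$, the bound $|dz/dx_1|\le\delta_{k+1}$ then gives $|z|\le3q^{k-1}\gamma_{k+1}$. On the slightly larger set
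$$\mathcal B=\{0\le x_1\le2q^k,\ |z|\le4q^{k-1}\gamma_{k+1}\},$$
direct substitution shows that the last two conditions of (15) hold and that
$$|\xi_k^+-\gamma_k(x_1-q^k)|\le\gamma_kq^k/4.$$
All the conditions (15) therefore hold at $t_1$. Consequently $t_1<T$, and at time $t_1$,
$$\xi_k^+=0,\qquad|x_1-q^k|\le q^k/4,\qquad x_2=-(\lambda+o(1))|X_1|,\qquad\alpha\asymp\sqrt{E_k}.$$

*Step 3: the impact.* Write $\xi=\xi_k^+$. Let $t_2$ be the first time in $]t_1,T[$ at which $\sigma-\sigma(t_1)=q^{2k}$, or $T$ if there is none. On $[t_1,t_2[$, the coordinates $x_1,x_2$ change by at most $2q^{2k}$, and $z$ by at most $\delta_kq^{2k}$. So $x$ stays in $\mathcal B$, with $x_1\le\frac32q^k$, $|x|\le2$ and $x_2<0$. In particular $V=Q=0$, and the only condition of (15) that can fail at $t_2$ is $\alpha>0$.

While $\sigma-\sigma(t_1)\le5q^{15k}$, the estimates (21) remain valid by (20) and (8). Hence $\alpha\asymp\sqrt{E_k}$ and $\beta=o(\alpha)$ there. Until $\xi$ reaches $2\tau_k$, we have $|Z|\le\frac23F_k$. Then (16), with $j=k+1$, gives
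$$\dot\xi\ge(\gamma_k-\delta_{k+1})\alpha\ge\gamma_k\dot\sigma/2.$$
So $\xi$ reaches $2\tau_k$ at a time $t_1'<t_2$ at which $\sigma-\sigma(t_1)\le4q^{15k}$ and $\beta<\lambda\alpha/2$.

Consider the motion after $t_1'$, as long as $\beta\le\lambda\alpha$. Where $\xi<2\tau_k$ and $\dot\xi<0$, we have $Z\le\frac23F_k$ and $-w>\gamma_k\alpha>\delta_{k+1}\alpha$. By (12), $-\eta\ge F_k$, so $\ddot\xi\ge F_k/4$. Lemma 7, applied to $-\xi$, gives $\xi\ge\tau_k$. It follows that $P\ge A_k/4\ge50\mu$, and (11) yields
$$\dot y\le-A_k/5,\qquad\text{and}\qquad\dot\beta\le-\tfrac\lambda2P\le\tfrac\lambda2\dot\alpha\ \text{ on }\{\beta>0\}.$$
The inequality $\beta\le\lambda\alpha/2$ is therefore preserved, and these estimates hold up to $t_2$.

Since $0<\alpha\le y=O(\sqrt{E_k})$, we conclude that $t_2<\infty$ and
$$\sigma(t_2)-\sigma(t_1)\le4q^{15k}+O(E_k/A_k)=O(q^{5k})<q^{2k}.$$
Thus $t_2=T$ and $\alpha(T)=0$. As $\beta\le\lambda\alpha$ and $|w|\le\delta_k\alpha$, the mass is at rest at $Y=x(T)\in\mathcal B$.

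At this point $\tau_k\le\xi_k^+\le4\tau_k$. By (19), the term $W_{k+1}(\xi_{k+1}^+)$ is $O(E_{k+2})$. The terms of index at least $k+2$ contribute $O(A_{k+2})$ to $g$, and all remaining terms other than $W_k(\xi_k^+)$ vanish. Therefore
$$W(1)E_{k+1}\le g(Y)\le(W(4)+o(1))E_{k+1}. \tag{22}$$

*Step 4: the return.* Let $e=(-\lambda,1,0)$, which is orthogonal to $m$, and let $G(s)=g(Y+se)$. This function is convex, $G'(0)=-\lambda P(Y)<0$, and $G(s)\to+\infty$ as $s\to+\infty$. So the solution of
$$(1+\lambda^2)\ddot s=-G'(s),\qquad s(0)=\dot s(0)=0,$$
increases until it comes to rest, in finite time, at the point $s_*>0$ where $G(s_*)=G(0)$.

Put $X'=Y+s_*e$. Since $U(X')<U(Y)=g(Y)$, we have $V(X_2')>0$. By (14), $0<X_2'<2q^k$. Hence
$$s_*=(\lambda+o(1))|X_1|,\qquad X_1'=(\lambda^2+o(1))X_1.$$
The coordinate $z$ is unchanged, so (22) and $Y\in\mathcal B$ give $X'\in\mathcal X_{k+1}$. The bounds obtained also show that $|x|\le2|X_1|$ along the whole path.

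It remains to check that $x=Y+se$ solves $(S)$. Along it, $\alpha=w=0$ and $\beta\ge0$. Equation (9) holds with
$$\nu=0,\qquad\mu=\mu_0:=\frac{P+\lambda Q}{1+\lambda^2},\qquad\eta=\eta_0:=-Z. \tag{23}$$
This triple satisfies (10) by Lemma 6, and it minimizes $\mu\alpha+\nu\beta-\eta w=\nu\beta$. By uniqueness, it describes the continuation of our solution. $\square$

**An open set of initial data.** Fix a large $k_0$. Choose $X=(-1/2,X_2,0)\in\mathcal X_{k_0}$, which is possible because $U(-1/2,0)=0$ and $V$ takes every positive value. At $X$ we have $P=Z=0$ and $Q>0$. So there are a ball $B\subset\mathcal X_{k_0}$ centred at $X$ and $c_2>0$ such that, throughout $B$:

- $-1\le\lambda P-Q\le-c_2$;
- the disc of radius $c_2$ around the point $(\mu_0,\eta_0)$ of (23) satisfies the constraints (10) on $(\mu,\eta)$.

We apply the argument of (Adly, Attouch and Cabot, 2006, Theorem 24.8) to the part of the velocity orthogonal to $e$. Put
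$$D=\Big(\frac{\alpha^2}{1+\lambda^2}+w^2\Big)^{1/2},\qquad h=\langle v,e\rangle.$$
For $h\ge0$ we have $\beta\ge h/2-D$. While $x\in B$ and $\beta>0$, the minimizing property of $(\mu,\eta)$ gives
$$D\dot D=(\mu-\mu_0)\alpha-(\eta-\eta_0)w\le-c_2D,\qquad-1\le\dot h\le-c_2.$$
For small $\kappa>0$, let $\Omega$ be the nonempty open set of initial data satisfying
$$|x-X|<\kappa,\qquad0<h<\kappa,\qquad D<\kappa h.$$
For such data, $D$ vanishes before time $\kappa h(0)/c_2$. During that time $h\ge h(0)/2$, so $\beta$ remains positive. Then $D$ stays zero until $h$ vanishes, which happens before time $\kappa/c_2$. The total displacement is $O(\kappa^2)$, so the mass stays in $B$. Every solution issued from $\Omega$ thus comes to rest at a point of $\mathcal X_{k_0}$.

**Conclusion.** Proposition 8 now applies successively for $k=k_0,k_0+1,\dots$ During cycle $k$, the mass covers a distance at least $\varrho^k$ at speed at most $\sqrt{2c_1E_k}$. Since $E_k\le q^{5(k-1)^2}$, this cycle lasts at least $\exp(k^2)$ for large $k$. The rest times therefore tend to $+\infty$, which is (b). Proposition 8 also gives $x(t)\to0$, which proves (a).

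If a large time $t$ belongs to cycle $k$, then $k\le1+\sqrt{\log t}$. The function $x_1+x_2=\sigma/(1+\lambda)$ is nondecreasing. At the end of that cycle it is at most $-\varrho^{k+1}+2q^k\le-\varrho^{k+1}/2$. Hence
$$|x(t)|\ge\tfrac13\varrho^{k+1}\ge\tfrac13\varrho^{\,2+\sqrt{\log t}}.$$
This proves (c) with $c=2\log(1/\varrho)$, and completes the proof of Theorem 1. $\square$

## References

- S. Adly, Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization, arXiv:2608.22612 (2026).
- S. Adly, H. Attouch, Finite-time stabilization of continuous inertial dynamics combining dry friction with Hessian-driven damping, *J. Convex Anal.*, vol. 28 (2021), 281–310.
- S. Adly, H. Attouch, A. Cabot, Finite time stabilization of nonlinear oscillators subject to dry friction, in *Nonsmooth Mechanics and Analysis*, Advances in Mechanics and Mathematics, vol. 12, Springer (2006), 289–304.
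- B. Baji, A. Cabot, J. I. Díaz, Asymptotics for some nonlinear damped wave equation: finite time convergence versus exponential decay results, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24 (2007), 1009–1028.
- A. Cabot, Stabilization of oscillators subject to dry friction: finite time convergence versus exponential decay results, *Trans. Amer. Math. Soc.*, vol. 360 (2008), 103–121.
- J. I. Díaz, V. Millot, Coulomb friction and oscillation: stabilization in finite time for a system of damped oscillators, *XVIII CEDYA / VIII CMA*, Tarragona (2003).
- A. Haraux, A necessary regularity condition for finite-time stopping of the string with dry friction, arXiv:2611.21213 (2026).
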